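# The Time–Communication Frontier of Strongly Convex Federated Learning With Heterogeneous and Random Preparation Times

Claude

*Autonomous unpublished manuscript*

***Abstract*— How fast can a federated learning (FL) system train within a given communication budget? We study this question over all randomized mechanisms in which workers return exact gradients at points chosen by the server. The losses are smooth and convex, their regularized sum is strongly convex and ill-conditioned, and the target accuracy is high. No similarity between the workers' data is assumed. Each worker has its own known, arbitrary distribution of preparation times, and the server may cancel late jobs. We give an explicit formula for the frontier between training time and communication. It is a lower bound up to absolute constants, and a new semi-asynchronous mechanism attains it within a factor $O(\log N)$ for $N$ workers. In two scenarios the bounds match up to constants. With fixed preparation times there is no trade-off: one mechanism is optimal in both resources, however unequal the workers are. When preparation times have a power-law lower tail of exponent $\alpha>2$, there is a polynomial trade-off, and the required budget falls as $T^{-\alpha}$ with the deadline $T$ until it reaches its minimum. In one such system, every mechanism with a single timeout is polynomially slower than the optimum.**

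***Index Terms*— Federated learning, semi-asynchronous mechanism, communication budget, random delays, lower bounds.**

## I. Introduction

In federated learning at the network edge, a parameter server repeatedly decides which workers to ask and how long to wait for them. Ma *et al.* [1] formulate the resulting design problem: minimize the training time, subject to a target accuracy and a communication budget. Their mechanism, FedSA, aggregates the first $M$ arrivals and restarts workers whose staleness passes a threshold. They choose $M$ by minimizing an upper bound on the training time. This leaves open what the best mechanism can achieve, and whether time and communication must be traded at all.

Three factors make this question difficult.

- **Edge Heterogeneity:** The time needed to download a model, process it and upload the result differs between workers, and also between jobs of one worker.
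- **Non-IID Data:** A slow worker may hold information that no other worker has, so it cannot be ignored.
- **Communication Budget:** The server can obtain fresh gradients by sending many jobs and cancelling the late ones, but it pays for every job.

Earlier work is of three types, compared in Table I.

TABLE I. COMPARISON WITH EARLIER WORK

| Approach | Worker speeds | Resource | Lower bound |
|---|---|---|---|
| Tuning a given mechanism [1]–[3] | Unequal or random | Time, with a budget in [1] | None over all mechanisms |
| Time complexity [4]–[8] | Unequal or random | Time | Time only |
| Finite sums [9]–[12] | Equal or not modeled | Gradients, rounds | Each separately |
| This paper | Unequal and random | Time and communication | Joint frontier |

The first type tunes a given mechanism. Besides FedSA, this includes the error–runtime analysis of Dutta *et al.* [2] and the queueing model of Alahyane *et al.* [3]. These results do not limit what other mechanisms can do.

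The second type studies optimal wall-clock time with stochastic gradients [4]–[6]. For random computation times, MindFlayer [7] uses timeouts, and Begunov and Tyurin [8] prove a lower bound for methods that never interrupt a worker. These works impose no communication budget.

The third type counts the gradients needed to minimize a finite sum [9]–[11]. For identical workers with a fixed speed, mini-batch Katyusha [12] is optimal in both rounds and gradients. For unequal update periods, the closest method is the deterministic primal–dual algorithm of Zhang and Jaillet [13], whose rates depend on weighted averages of the periods or of their squares. To our knowledge, the joint frontier was unknown for both unequal and random speeds.

Under the assumptions of Section II, our contributions are as follows.

- We define an explicit function $\mathcal B(T)$. We prove that it describes the least communication needed to finish by time $T$, within a factor $O(\log N)$ in both coordinates, for arbitrary preparation-time distributions (Theorem 1).
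- We design a mechanism that uses a hierarchy of timeouts for each worker. Frequent old answers estimate the gradient, and rare fresh answers estimate only its recent change.
- We prove the lower bound for all randomized adaptive mechanisms, with no span assumption.
- We determine the frontier up to constants for fixed preparation times, where it is a single point, and for power-law lower tails with exponent above two, where it is a polynomial curve (Corollaries 1 and 2). We also show that one timeout does not suffice (Corollary 3).

## II. System Model and Problem Formulation

### A. Federated Learning

There are $N$ workers, and worker $i$ holds $f_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $x^*$ of
$$F(x)=\frac{\mu}{2}\|x\|^2+\sum_{i=1}^N f_i(x),\qquad \mu>0 .$$

*Assumption 1 (Smoothness and Convexity):* Each $f_i$ is convex and $L_i$-smooth, and $\kappa_i=L_i/\mu\ge1$. We write $\kappa=\sum_i\kappa_i$.

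*Assumption 2 (Normalization):* $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le L_i$ for all $i$.

*Assumption 3 (Accuracy):* The target error satisfies $\varepsilon\le(9\kappa)^{-2}$.

In [1], worker $i$ has a data share $\beta_i$ and an $L$-smooth, $\mu$-strongly convex loss $F_i$. This corresponds to $f_i=\beta_i(F_i-\frac\mu2\|\cdot\|^2)$ and $L_i=\beta_i(L-\mu)$. Assumption 2 can always be met by rescaling $x$, which rescales $\varepsilon$. The degree of Non-IID therefore enters only through a logarithm. We put
$$\ell=\ln(1/\varepsilon),\qquad q_i=\ell\sqrt{\kappa_i}.$$

### B. Jobs and Preparation Times

A *job* is a nonempty finite list of points sent to a worker. After its *preparation time*, the worker returns the gradients of $f_i$ at these points. A worker holds at most one job. The server may cancel a job at any moment, and a job that finishes exactly at that moment counts as returned.

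*Assumption 4 (Preparation Times):* The jobs of worker $i$ have preparation times in $(0,\infty]$ with distribution function $G_i$. All preparation times are independent of each other and of the contents of the jobs.

The value $\infty$ models a failure. A *mechanism* is any randomized rule that sends jobs, cancels jobs and produces an output $\hat x$. It may use $\mu$, $\varepsilon$, the $L_i$, the $G_i$ and everything observed so far. Server computation is free. *Communication* is the total number of points sent, including those in cancelled jobs.

FedSA with one local iteration is a mechanism in this sense. Several dependent local steps within one job are outside the model.

### C. Problem Formulation

A pair $(T,B)$ is *achievable* if in every dimension some mechanism has the following guarantees on every instance satisfying Assumptions 1 and 2. It stops by time $T$, its expected communication is at most $B$, and $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$. The design problem of [1], taken over all mechanisms, becomes
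$$\textbf{(P1)}:\quad\min\ T\quad\text{s.t. }(T,B)\text{ is achievable}.$$

Fix $T$. For $v\in(0,1]$, call a timeout $s>0$ *admissible* for worker $i$ if $G_i(s)>0$ and
$$s\le \frac{vT}{q_i},\qquad \frac{vq_i}{G_i(s)}\,s\le T. \tag{1}$$
Define
$$c_i(v)=\inf\Big\{\frac{vq_i}{G_i(s)}: s\text{ admissible}\Big\},$$
with $\inf\varnothing=\infty$. Informally, $c_i(v)$ is the number of jobs needed to collect, by time $T$, a total of $vq_i$ answers of age at most $vT/q_i$. Finally, let
$$\mathcal B(T)=\inf\Big\{\sum_{i=1}^N\ \sup_{u_i\le v\le1}c_i(v)\ :\ u_i>0,\ \sum_{i=1}^N u_i^2\le1\Big\}. \tag{2}$$
Thus worker $i$ supplies answers at every scale of freshness down to $u_i$, and the workers share one constraint on their finest scales.

*Theorem 1:* Under Assumptions 1–4, for arbitrary $G_1,\dots,G_N$:

(a) If $(T,B)$ is achievable, then $\mathcal B(1400\,T)\le1400\,B$.

(b) If $\mathcal B(T)<\infty$, then $(CT,\,C\mathcal B(T))$ is achievable with $C=800\log_2(2N)$.

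Sections III and IV prove (b), and Section V proves (a).

*Remark 1:* Our jobs have at most $2+\log_2N$ points, and at most three on average. Suppose instead that a job with $k$ points takes $k$ times as long. Then (a) still holds, because our server can simulate that model by holding answers back. Part (b) holds with a further factor $2+\log_2N$ in time, by stretching the schedule and multiplying each timeout by $k$.

## III. Mechanism and Convergence Analysis

We first describe an update rule driven by ideal Poisson clocks. Section IV realizes these clocks exactly with unreliable workers.

### A. Update Rule

Fix a rate $\theta>0$. Each worker has an integer $m\ge0$, lengths $h_j=2^jh_0$ and rates $\lambda_j>0$, for *levels* $j=0,\dots,m$. All of these depend on $i$, which we often omit. A *level-$j$ window* is an interval $[kh_j,(k+1)h_j)$ with $k\in\mathbb Z$. Averages over windows use the weight $e^{\theta t}$. Each pair $(i,j)$ has an independent Poisson clock $\mathsf P_{i,j}$ of rate $\lambda_j$ on $t\ge0$.

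The server keeps a model $x(t)$. For each worker it also keeps the points below. The model and all these points equal $0$ for $t<0$. A prime denotes a delay of $2h_0$, so $X'(t)=X(t-2h_0)$.

- $X(t)$ is the average of $x$ over the level-$0$ window containing $t$.
- For $1\le j\le m$, $z_j(t)$ is the average of $z_0$ over the level-$j$ window containing $t-2h_j$.
- $z_{m+1}(t)$ is the value of $z_m$ in the latest completed level-$m$ window in which clock $m$ rang. If there is no such window, it is $0$ and we say that the *table is empty*.
- For $t\ge0$, $z_0(t)$ solves
$$z_0+\tau(z_0-z_0')+\sum_{j=1}^{m+1}\sigma_j(z_0-z_j)=X'+\gamma(X'-X''). \tag{3}$$

With $\lambda_{m+1}=\infty$, the coefficients are
$$\gamma=e^{-2\theta h_0},\quad \tau=\frac{\gamma}{2(1-\gamma)},\quad \rho=2L_i(1-\gamma),\quad \sigma_j=3\theta\kappa_i\Big(\frac1{\lambda_{j-1}}+\frac1{\lambda_j}\Big).$$
Put $g_j=\nabla f_i(z_j)$, except that $g_{m+1}=0$ while the table is empty. The model starts at $0$ and follows
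$$\frac\mu\theta\,dx=-\Big[\mu x+\sum_i\big(g_{i,m_i+1}+\rho_i(x-X_i')\big)\Big]dt-\sum_{i}\sum_{j=0}^{m_i}\frac{g_{i,j}-g_{i,j+1}}{\lambda_{i,j}}\,d\mathsf P_{i,j}. \tag{4}$$

Between rings and window boundaries, (4) is a linear equation with a closed-form solution. On each level-$j$ window, $g_j-g_{j+1}$ is constant and is determined by the rings before that window. It is needed only if clock $j$ rings in the window.

### B. Analysis of Convergence Bound

We require
$$\theta^2\sum_i\kappa_ih_{i,0}^2\le\frac1{16}, \tag{5}$$
and, for each worker,
$$\theta^2\kappa_i\Big(\sum_{j=0}^m\frac{h_j}{\lambda_j}+\frac1{\lambda_m^2}\Big)\le\frac1{72},\qquad \lambda_mh_m\le1. \tag{6}$$
Since $\kappa_i\ge1$, (6) gives $\theta h_m\le\theta/\lambda_m\le1/8$. Let $T_1>0$ be a common multiple of all window lengths.

For the analysis, translate $x^*$ to the origin and subtract from each $f_i$ its tangent at $x^*$. Equations (3) and (4) keep their form, because $\mu x^*+\sum_i\nabla f_i(x^*)=0$. Now $f_i\ge f_i(0)=0$, and all points start at some $x^0$ with $\|x^0\|\le1$. While the table is empty, Assumption 2 gives $\|g_{m+1}-\nabla f_i(z_{m+1})\|\le2L_i$. On $[0,T_1]$ all vectors are bounded by a polynomial in the number of rings, so all expectations below are finite.

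We first bound the contribution of one worker. Let $\mu_i=\rho(\gamma^{-1}-1)=8L_i\sinh^2(\theta h_0)$.

*Lemma 1:* Under (6),
$$\mathbb E\int_0^{T_1}\! e^{\theta t}\Big[\frac{\theta}{2\mu}\sum_{j=0}^m\frac{\|g_j-g_{j+1}\|^2}{\lambda_j}-\langle g_0+\rho(x-X'),x\rangle-\frac{\mu_i}2\|x\|^2\Big]dt\le\frac{L_i+\mu_i/2}{\theta}.$$

*Proof:* Write $f=f_i$, $D=X-X'$ and $e_j=\|g_0-\nabla f(z_j)\|$. The vectors $g_0$ and $X'$ are constant on level-$0$ windows. By Jensen's inequality, replacing $x$ by $X$ can only increase the integral, so we make this replacement.

*Step 1: a pointwise inequality.* By [18, Theorem 2.1.5],
$$\langle\nabla f(a),a-b\rangle\ge f(a)-f(b)+\frac{\|\nabla f(a)-\nabla f(b)\|^2}{2L_i}. \tag{7}$$
Take the inner product of (3) with $g_0$ and apply (7) to each term:
$$\langle g_0,X'+\gamma D'\rangle\ge(1+\tau)f(z_0)-\tau f(z_0')+\frac{\tau\|g_0-g_0'\|^2}{2L_i}+\Sigma,$$
where
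$$\Sigma=\sum_{j=1}^{m+1}\sigma_j\Big(f(z_0)-f(z_j)+\frac{e_j^2}{2L_i}\Big).$$
We also have
$$\begin{aligned}
\langle g_0,X\rangle&=\langle g_0,X'+\gamma D'\rangle+\langle g_0,D\rangle-\gamma\langle g_0',D'\rangle-\gamma\langle g_0-g_0',D'\rangle,\\
2\langle D,X\rangle&=\|X\|^2-\|X'\|^2+\|D\|^2,\\
\gamma\langle g_0-g_0',D'\rangle&\le\frac{\tau\|g_0-g_0'\|^2}{2L_i}+\frac{\gamma\rho}{2}\|D'\|^2 .
\end{aligned}$$
The last line is Young's inequality with $\rho\tau=\gamma L_i$. Define
$$\Psi=\frac\tau\gamma f(z_0)+\langle g_0,D\rangle+\frac\rho2\|D\|^2+\frac{\rho}{2\gamma}\|X\|^2 .$$
Since $1+\tau-\tau/\gamma=1/2$, these relations combine to
$$\langle g_0+\rho D,X\rangle+\frac{\mu_i}{2}\|X\|^2\ge\Psi-\gamma\Psi'+\frac12f(z_0)+\Sigma. \tag{8}$$

*Step 2: telescoping.* By (7), $\frac\tau\gamma f(z_0)\ge\|g_0\|^2/(2\rho)$, so $\Psi\ge0$. Therefore
$$\int_0^{T_1}e^{\theta t}(\Psi-\gamma\Psi')\,dt\ge-\int_{-2h_0}^0e^{\theta t}\Psi\,dt=-\frac{f(x^0)+\mu_i\|x^0\|^2}{2\theta}\ge-\frac{L_i/4+\mu_i/2}{\theta}. \tag{9}$$

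*Step 3: function values.* Let $I_j=\mathbb E\int_{-\infty}^{T_1}e^{\theta t}f(z_j)\,dt$. For $j\le m$, Jensen's inequality gives
$$I_j\le e^{2\theta h_j}I_0\le(1+4\theta h_j)I_0 .$$
In each level-$m$ window, clock $m$ rings with probability $\pi=1-e^{-\lambda_mh_m}\ge\lambda_mh_m/2$. This event is independent of the values of $z_m$ and $z_{m+1}$ in that window. Hence
$$I_{m+1}\le e^{\theta h_m}\big(\pi I_m+(1-\pi)I_{m+1}\big).$$
With $r=\theta/\lambda_m\le1/8$, it follows that
$$I_{m+1}\le\frac{I_m}{1-\theta h_m/\pi}\le\frac{e^{2r}}{1-2r}I_0\le(1+8r)I_0 .$$
By the definition of $\sigma_j$ and by (6),
$$\sum_{j=1}^{m+1}\sigma_j(I_j-I_0)\le\theta^2\kappa_i\Big(36\sum_{j=0}^m\frac{h_j}{\lambda_j}+\frac{24}{\lambda_m^2}\Big)I_0\le\frac{I_0}2 .$$
So the function values in $\frac12f(z_0)+\Sigma$ have an expected weighted integral over $[0,T_1]$ of at least $-f(x^0)/(2\theta)\ge-L_i/(4\theta)$.

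*Step 4: variance.* We have $e_0=0$ and $\|g_j-g_{j+1}\|^2\le3e_j^2+3e_{j+1}^2$, with an extra $12L_i^2$ when $j=m$ and the table is empty. Thus
$$\frac{\theta}{2\mu}\sum_{j=0}^m\frac{\|g_j-g_{j+1}\|^2}{\lambda_j}\le\sum_{j=1}^{m+1}\frac{\sigma_je_j^2}{2L_i}+\frac{6\theta\kappa_iL_i}{\lambda_m}\mathbf 1\{\text{table empty}\}.$$
The sum on the right cancels the remaining part of $\Sigma$. The table is empty at time $t$ with probability at most $e^{1-\lambda_mt}$. So the last term contributes at most $24\theta\kappa_iL_i/\lambda_m^2\le L_i/(3\theta)$.

Inserting Steps 2–4 into (8) proves the lemma. ∎

*Theorem 2:* Under Assumptions 1 and 2 and conditions (5) and (6),
$$\mathbb E\|x(T_1)-x^*\|^2\le4\kappa e^{-\theta T_1}.$$

*Proof:* In the translated coordinates, let $V(t)=\frac{\mu}{2\theta}e^{\theta t}\|x(t)\|^2$. Compensate the Poisson jumps in (4). The differences $g_j-g_{j+1}$ telescope, and we obtain
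$$\mathbb EV(T_1)-V(0)=\mathbb E\int_0^{T_1}\! e^{\theta t}\Big[-\frac\mu2\|x\|^2+\sum_i\Big(\frac{\theta}{2\mu}\sum_j\frac{\|g_{i,j}-g_{i,j+1}\|^2}{\lambda_{i,j}}-\langle g_{i,0}+\rho_i(x-X_i'),x\rangle\Big)\Big]dt .$$
By (5), $\sum_i\mu_i\le16\theta^2\sum_iL_ih_{i,0}^2\le\mu$. Summing Lemma 1 over the workers gives $\mathbb EV(T_1)\le\mu(1+\kappa)/\theta$, which implies the claim. ∎

### C. Discussion

Only the shortest window of each worker appears in the shared condition (5). Its longer windows appear only in its own condition (6). Old answers therefore do not use up the shared delay allowance, provided that a few fresh ones arrive.

*Remark 2:* Several ingredients are known. Evaluating gradients at running averages as a dual step comes from Lan and Zhou [10], and starting from an empty table comes from [20]. Zhang and Jaillet [13] use one extrapolation and one proximal term per update period. The terms $\sigma_j$ are versions of the negative momentum of Katyusha [12]. Telescoping estimators are the basis of multilevel Monte Carlo [14] and nested variance reduction [15], and Poisson-driven acceleration is developed in [16]. Here the levels index the age of an answer, and each level has its own timeout.

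## IV. Algorithm Description

### A. Realizing the Clocks

A worker cannot run a long job and a short job together, and any job may time out. Nevertheless, Theorem 2 needs independent clocks. We now produce them exactly.

Fix a worker and timeouts $s_j\le h_j$ with $G_i(s_j)>0$. For a level-$j$ window $W$, let $W^+$ be the next window of that level. The *points of $W$* are the values of $z_j$ and $z_{j+1}$ on $W^+$. For $j=m$ we include only $z_m$, since $g_{m+1}$ is already stored.

By the end of $W$, the server decides whether to *mark* it. A window may be marked only if the gradients at its points have arrived. If $W$ is marked, the server draws clock $j$ on $W^+$ as a Poisson process conditioned to ring at least once. Otherwise the clock is silent on $W^+$. The clocks have the required law if the marks are independent with probabilities
$$\pi_W=\pi_j=1-e^{-\lambda_jh_j}.$$

The points of $W$ are known when $W$ starts. Indeed, every average that enters them is taken over a window that has ended by then. The only other input is $z_{m+1}$, whose value on a level-$m$ window is fixed by the marks one full window in advance.

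An *attempt* in $W$ sends a job, and cancels and resends it whenever its age reaches $s_j$. It makes at most $\lfloor h_j/s_j\rfloor$ tries, so it succeeds with probability
$$a_j=1-(1-G_i(s_j))^{\lfloor h_j/s_j\rfloor}.$$
Its expected number of tries is $a_j/G_i(s_j)$. Put
$$\omega_j=\pi_j\big(2^{m-j}+1/a_j\big).$$

Order the subwindows of a window $E$, including $E$ itself, by end time, with shorter windows first in a tie. For $W\subseteq E$, let
$$\nu_W=\pi_W\prod_{\tilde W\subseteq E,\ \tilde W<W}(1-\pi_{\tilde W}).$$
Under independent marks, this is the probability that $W$ is the first marked subwindow. Let $\bar\nu_W$ be the sum of $\nu_{\tilde W}$ over the earlier subwindows of the same level. The server runs Alg. 1 on every level-$m$ window.

**Algorithm 1** Serve$(E)$

1. Draw level $j$ with probability $\omega_j$. If no level is drawn, or $j$ exceeds the level of $E$, return.
2. Scan the level-$j$ windows $W\subseteq E$ as they start. For each one, do steps 3–5 with probability $\nu_W/\big(a_j(\omega_j-\bar\nu_W)\big)$.
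3. Select each window $A$ with $W\subsetneq A\subseteq E$ independently with probability $\pi_A$.
4. Make an attempt in $W$ with a job containing the points of $W$ and of the selected windows.
5. If it succeeds, mark $W$ and the selected windows, and stop the scan. Then call Serve on each maximal subwindow of $E$ that starts at or after the end of $W$.

*Lemma 2:* If $\sum_j\omega_j\le1$, Alg. 1 marks the windows independently with probabilities $\pi_j$. The worker never holds two jobs. The expected communication per unit time is at most $3\sum_j\lambda_j/G_i(s_j)$.

*Proof:* We have $\bar\nu_W\le2^{m-j}\pi_j$ and $\nu_W\le\pi_j$, so the probability in step 2 is at most one. By induction along the scan, the probability that level $j$ is drawn and the scan reaches $W$ is $\omega_j-\bar\nu_W$. So the scan succeeds at $W$ with probability exactly $\nu_W$, and in that case no earlier subwindow is marked.

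The subwindows that follow $W$ in the order are of two kinds. Those containing $W$ receive independent marks in step 3, and by Assumption 4 these are independent of the success of the attempt. The others lie in the windows of step 5, and receive independent marks by induction on the level of $E$. This is the product law. Attempts take place in disjoint windows, so jobs never overlap.

Each window hosts at most one attempt, and a successful attempt marks it. So a level-$j$ window hosts an attempt with probability at most $\pi_j/a_j$. Its expected number of tries is therefore at most $\pi_j/G_i(s_j)\le\lambda_jh_j/G_i(s_j)$. The job size is independent of the number of tries. Its mean is at most $2(1+\sum_j\pi_j)\le3$, because $\omega_j\ge2\pi_j$. ∎

### B. Determining the Parameters

A *plan* for $T$ consists of:

- integers $m_i\ge0$ with $4^{m_i}\le N$ and $\sum_i4^{-m_i}\le16$;
- for each $j\le m_i$, a timeout $s_{i,j}$ that is admissible for $v_{i,j}=2^{j-m_i}$;
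- numbers $\bar n_i\ge\max_jn_{i,j}$, where $n_{i,j}=v_{i,j}q_i/G_i(s_{i,j})$.

Its *overhead* is
$$\Lambda=\max_i\sum_{j=0}^{m_i}\sqrt{\xi_{i,j}},\qquad \xi_{i,j}=v_{i,j}+\frac{n_{i,j}s_{i,j}}{T}+\frac{n_{i,j}}{\bar n_i}.$$
Note that $\xi_{i,j}\le3$ and $\xi_{i,m_i}\ge1$, so $\Lambda\ge1$.

*Theorem 3:* For every plan, the pair $\big(200\Lambda T,\ 200\Lambda\sum_i\bar n_i\big)$ is achievable.

*Proof:* Let $\hat q_i$ be $q_i$ rounded down to a power of two, and let $k=\lceil64\Lambda\rceil$. Set
$$\theta=\frac{\ell}{kT},\qquad T_1=2kT,\qquad h_j=\frac{v_jT}{\hat q_i},\qquad\lambda_j=\frac{v_j\hat q_i}{2\Lambda T\sqrt{\xi_j}}.$$
Then $s_j\le h_j$, and $T$ is a multiple of every window length.

We have $\theta^2\kappa_i\le4\hat q_i^2/(kT)^2$. So the left side of (5) is at most $64/k^2$. The first expression in (6) is at most $4(2\Lambda^2+12\Lambda^2)/k^2\le1/72$, and $\lambda_mh_m\le1/2$. Theorem 2 gives an error of at most $4\kappa\varepsilon^2\le\varepsilon$.

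Next we check the condition of Lemma 2. From $1-e^{-y}\ge y/(1+y)$ and $\lfloor h_j/s_j\rfloor\ge h_j/(2s_j)$,
$$\frac1{a_j}\le1+\frac{2s_j}{h_jG_i(s_j)}\le1+\frac{2n_js_j}{v_j^2T}.$$
Since $\pi_j\le\lambda_jh_j=v_j^2/(2\Lambda\sqrt{\xi_j})$ and $2^{m-j}=1/v_j$, we get $\omega_j\le\sqrt{\xi_j}/\Lambda$. Hence $\sum_j\omega_j\le1$.

To supply the first windows, we start serving at time $-T$ and ignore rings before time $0$. The total duration is $(2k+1)T\le131\Lambda T$. Finally,
$$\sum_j\frac{\lambda_j}{G_i(s_j)}\le\sum_j\frac{n_j}{2\Lambda T\sqrt{\xi_j}}\le\frac{\bar n_i}{2T}.$$
By Lemma 2, worker $i$ receives at most $200\Lambda\bar n_i$ points in expectation. ∎

*Proof of Theorem 1(b):* Take $(u_i)$ nearly optimal in (2). Let $m_i$ be the largest integer with $2^{-m_i}\ge\max\{u_i,N^{-1/2}\}$. Then $\sum_i4^{-m_i}\le8$. Nearly optimal timeouts give a plan with $\sum_i\bar n_i\le2\mathcal B(T)$. Its overhead is at most $\sqrt3\,(1+\frac12\log_2N)\le2\log_2(2N)$. Now apply Theorem 3. ∎

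## V. Lower Bound

Throughout this section, $(T_0,B_0)$ is achievable and $T=1400\,T_0$. Each instance we build is run with the achieving mechanism for its dimension. Let $J_i$ be the number of jobs sent to worker $i$, so $\sum_i\mathbb EJ_i\le B_0$.

### A. Reduction to Linear Spans

The first lemma uses a random rotation, in the spirit of the block Krylov reduction of Chewi *et al.* [19].

*Lemma 3:* Suppose the quadratics $\frac12a^\top H_ia-b_i^\top a$ on $\mathbb R^P$ satisfy Assumptions 1 and 2, with minimizer $\chi$. Then there is a random instance satisfying the same assumptions with the following property. With probability at least $1/2$, there is a linear map to $\mathbb R^P$, called the *shadow*, such that:

(i) the shadow of each point sent, and of the output, lies in the span of the shadows of the gradients received by then;

(ii) the gradient of $f_i$ at a point with shadow $a$ has shadow $H_ia-b_i$;

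(iii) the shadow $\hat a$ of the output satisfies $\|\hat a-\chi\|^2\le8\varepsilon$.

*Proof:* Let $k=\lceil8B_0\rceil+1$ and $n=16Pk$. Fix a unit vector $e\in\mathbb R^n$. Let $U$ be a uniformly random linear isometry from $\mathbb R^{Pn}$ onto the $P\times n$ matrices, and set
$$f_i(x)=\tfrac12\langle Ux,H_iUx\rangle-\langle b_ie^\top,Ux\rangle .$$
This instance satisfies both assumptions, and $Ux^*=\chi e^\top$. We treat the output as one more point.

Condition on the mechanism's random seed and on all preparation times. Let $\mathcal V$ be the span of the points issued and gradients received so far. Given these vectors and their images under $U$, the restriction of $U$ to $\mathcal V^\perp$ is a uniform isometry onto $(U\mathcal V)^\perp$. This holds by induction, since each step reveals either the image or the preimage of an already determined vector.

Suppose a new point has a nonzero component in $\mathcal V^\perp$. The image of this component has a uniform direction in $(U\mathcal V)^\perp$. Give this direction an independent chi-distributed length, and add an independent standard Gaussian on $U\mathcal V$. The result is a standard Gaussian matrix independent of the past. If the component is zero, or no further point is issued, draw a fresh Gaussian matrix instead.

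We obtain independent Gaussian matrices $Z_1,\dots,Z_k$. The image of each of the first $k$ points lies in the span of these matrices and the images of the gradients already received.

The rows of $Z_1,\dots,Z_k$ span a uniformly random subspace of dimension $n/16$. By Markov's inequality, with probability at least $7/8$ the projection of $e$ on this subspace has squared norm at most $1/2$. In that case there is a vector $\zeta$ with
$$Z_1\zeta=\dots=Z_k\zeta=0,\qquad e^\top\zeta=1,\qquad\|\zeta\|^2\le2 .$$
Markov's inequality also shows that fewer than $k$ points are sent with probability at least $7/8$, and that $\|\hat x-x^*\|^2\le4\varepsilon$ with probability at least $3/4$. On these three events, the map $x\mapsto(Ux)\zeta$ satisfies (i)–(iii). ∎

### B. Fast Answers Are Necessary

Fix numbers $v_i\in(0,1]$ and put $t_i=v_iT/q_i$. A returned job of worker $i$ is *fast* if its preparation time is at most $t_i$. Let $K_i$ be the number of fast jobs. The *weight* of a set $S$ of workers is $\sum_{i\in S}v_i^2$.

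*Lemma 4:* For any family of disjoint sets of weight at least $1/16$, there is one random instance on which every set $S$ in the family satisfies
$$T_0+\sum_{i\in S}t_i\,\mathbb EK_i\ge T/128. \tag{10}$$

*Proof:* We give each set $S$ its own block of coordinates, on which only the workers of $S$ act. The block is a version of Nesterov's chain [18] in which each worker has its own stride.

Let $\delta=\min_{i\in S}t_i$ and $d_i=\lfloor t_i/\delta\rfloor$, so that $t_i/2\le\delta d_i\le t_i$. Define $\eta>0$ by
$$\sum_{i\in S}\kappa_i\sinh^2(\eta d_i/2)=1 .$$
Since $\sinh y\ge y$ and $\kappa_it_i^2=v_i^2T^2/\ell^2$, we have $\eta/\delta\le16\ell/T$.

Choose a block length $P_S\ge2\max_id_i$ with $e^{-2\eta P_S}\le\varepsilon$. Let $\chi_S$ have entries proportional to $e^{-\eta y}$ for $0\le y<P_S$, scaled so that $\|\chi_S\|^2=1/N$.

For $i\in S$, let $4H_i/L_i$ have entries $-1$ at positions $(y,y\pm d_i)$. Its diagonal entries are $2$, except that the last $d_i$ of them are $2-e^{-\eta d_i}$. All other entries are zero. Diagonal dominance gives $0\preceq H_i\preceq L_iI$. Put
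$$b_i=H_i\chi_S+L_i\sinh^2(\eta d_i/2)\,\chi_S .$$
Because $2-e^{\eta d_i}-e^{-\eta d_i}=-4\sinh^2(\eta d_i/2)$, the vector $b_i$ is supported on the first $d_i$ coordinates of the block.

The gradients $H_i\chi_S-b_i$ sum to $-\mu\chi_S$ over $i\in S$, and each has norm at most $\mu\le L_i$. So the concatenation $\chi$ of the vectors $\chi_S$ is the minimizer, and Assumption 2 holds. Workers in no set get the zero function.

Apply Lemma 3 and work on its event. Let $y(t)$ be the length of the shortest prefix of the block that supports, within this block, the shadows of all gradients received by time $t$. By (i) and (ii), a job sent to $i\in S$ at time $t$ extends this prefix to at most $y(t)+d_i$. A job that is not fast takes longer than $t_i\ge\delta d_i$. By induction over the arrivals,
$$\delta\,y(T_0)\le T_0+\sum_{i\in S}t_iK_i .$$

The shadow of the output vanishes beyond the prefix. So (iii) gives $8\varepsilon\ge(e^{-2\eta y(T_0)}-\varepsilon)/N$. Since $N\le\kappa$, Assumption 3 yields $e^{-2\eta y(T_0)}\le9N\varepsilon\le\sqrt\varepsilon$. Hence
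$$\delta\,y(T_0)\ge\frac{\delta\ell}{4\eta}\ge\frac T{64}.$$
The event has probability at least $1/2$, which proves (10). ∎

### C. Fast Answers Are Expensive

The next lemma is a budgeted form of the restart bound of Luby *et al.* [17]. Write $c_i=c_i(v_i)$, with $1/\infty=0$.

*Lemma 5:* On every instance,
$$\mathbb EK_i\le v_iq_i\Big(\frac{2\,\mathbb EJ_i}{c_i}+\frac{4T_0}{T}\Big).$$

*Proof:* A timeout $s\le t_i$ with $G_i(s)>0$ is either admissible or violates the second condition in (1). So for all $s\le t_i$,
$$G_i(s)\le v_iq_i\,(1/c_i+s/T). \tag{11}$$

Let $p$ have law $G_i$, and let $p_{1/2}=\inf\{t:G_i(t)\ge1/2\}$. For any $s\ge0$, put $\tilde s=\min\{s,t_i,p_{1/2}\}$. Then $G_i(\min\{s,t_i\})\le2G_i(\tilde s)$ and $\mathbb E\min\{p,s\}\ge\tilde s/2$. By (11),
$$G_i(\min\{s,t_i\})\le v_iq_i\Big(\frac2{c_i}+\frac{4\,\mathbb E\min\{p,s\}}{T}\Big). \tag{12}$$

Consider the $k$-th job of worker $i$, and condition on all randomness except its preparation time $p$. This determines whether the job is sent. It also determines the age $s$ at which the job would be cancelled, or training would stop, if it never returned.

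The job is fast exactly when $p\le\min\{s,t_i\}$, and it occupies the worker for time $\min\{p,s\}$. The occupation times sum to at most $T_0$. Summing (12) over $k$ and taking expectations proves the lemma. ∎

*Proof of Theorem 1(a):* Fix $0<\beta<\mathcal B(T)$ and put
$$\phi_i=\sup_{0<v\le1}\min\{v^2,\ c_i(v)/\beta\}.$$
Suppose $\sum_i\phi_i<1$. Choose $u_i>\sqrt{\phi_i}$ with $\sum_iu_i^2\le1$. Then $c_i(v)\le\beta\phi_i$ for all $v\in[u_i,1]$, so $\mathcal B(T)\le\beta$, a contradiction. We can therefore choose the $v_i$ so that
$$\sum_i\min\{v_i^2,\ c_i/\beta\}\ge1/2. \tag{13}$$

Let $R_i=c_i/v_i^2$. Each worker with $v_i^2\ge1/16$ forms a singleton set. Sort the other workers by decreasing $R_i$. Cut them into consecutive sets $S_1,\dots,S_g$ of weight in $[1/16,1/8)$, followed by a remainder $S_{g+1}$ of weight below $1/16$.

Apply Lemma 4 to the singletons and $S_1,\dots,S_g$. Each of these sets $S$ has weight at most one, so Lemma 5 gives
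$$\frac T{128}\le5T_0+2T\sum_{i\in S}\frac{\mathbb EJ_i}{R_i}.$$
Since $5T_0\le T/256$, it follows that
$$\min_{i\in S}R_i\le512\sum_{i\in S}\mathbb EJ_i .$$

For a singleton, $c_i\le R_i$. For $j\le g$, the sorting gives $\sum_{i\in S_{j+1}}c_i\le\min_{i\in S_j}R_i$. Summing over the sets and using (13),
$$512B_0\ge\sum_{i\notin S_1}c_i\ge\beta\Big(\frac12-\frac18\Big).$$
Thus $\beta\le1400B_0$ for every $\beta<\mathcal B(T)$. ∎

## VI. The Frontier in Specific Scenarios

Put $B^\circ=\sum_iq_i=\ell\sum_i\sqrt{\kappa_i}$. This is the order of the known gradient complexity when time is ignored [11]. Since $c_i(1)\ge q_i$, we always have $\mathcal B(T)\ge B^\circ$.

### A. Stable Preparation Times

We first allow each preparation time to vary within a factor of three. This covers fixed times, and also the delays injected in the dynamic experiment of [1].

*Corollary 1:* Suppose the preparation times of worker $i$ lie in $[p_i,3p_i]$. Let
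$$T^\circ=\ell\Big(\sum_i\kappa_ip_i^2\Big)^{1/2}.$$
Every achievable pair has $T=\Omega(T^\circ)$ and $B=\Omega(B^\circ)$. One mechanism, with a single point per job, achieves both $T=O(T^\circ)$ and $B=O(B^\circ)$. The constants are absolute.

*Proof:* By (1), $c_i(u_i)<\infty$ requires $u_i\ge q_ip_i/T$. So $\mathcal B(T)=\infty$ for $T<T^\circ$, and Theorem 1(a) gives both lower bounds.

For the upper bound, take $m_i=0$ and $s_{i,0}=3p_i$. Choose $h_{i,0}\in[3p_i,6p_i)$ so that $6T^\circ/h_{i,0}$ is a power of two. Set
$$\theta=\frac{\ell}{144T^\circ},\qquad\lambda_{i,0}=12\theta\sqrt{\kappa_i},\qquad T_1=288T^\circ .$$
Then $\theta^2\sum_i\kappa_ih_{i,0}^2\le1/576$ and $\lambda_{i,0}h_{i,0}\le1/2$. So (5) and (6) hold. Also $a_0=1$, so $\omega_0=2\pi_0\le1$. Start serving at time $-6T^\circ$. Theorem 2 and Lemma 2 give time $294T^\circ$ and communication $O(B^\circ)$. ∎

In the notation of [1], the optimal time is of order $\ell\sqrt\kappa\,(\sum_i\beta_ip_i^2)^{1/2}$. The mechanism uses participation frequencies of order $\sqrt{\beta_i}$ up to a common factor, whatever the speeds are. Once the budget exceeds a constant multiple of $B^\circ$, more communication can improve the time by at most a constant factor.

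### B. Dynamic Preparation Times

The answer changes when a worker is occasionally much faster than usual.

*Corollary 2:* Let $\alpha>2$ and $C_0\ge1$. Suppose each $G_i(t)$ is within a factor $C_0$ of $\min\{1,(t/p_i)^\alpha\}$ for all $t>0$. Put
$$r=\frac{2\alpha}{\alpha-2},\qquad T^\circ=\Big(\sum_i(q_ip_i)^r\Big)^{1/r},\qquad Q=\Big(\sum_iq_i^2p_i^{2\alpha/(\alpha+1)}\Big)^{1/2}.$$
Up to factors depending only on $\alpha$ and $C_0$, the pair $(T,B)$ is achievable if and only if
$$T\ge T^\circ\quad\text{and}\quad B\ge B^\circ+\frac{Q^{\alpha+1}}{T^\alpha}. \tag{14}$$

*Proof:* Let $y_i=q_ip_i/T$ and $A_i=q_iy_i^\alpha$. By Hölder's inequality,
$$\min\Big\{\sum_iA_iu_i^{1-\alpha}:\sum_iu_i^2\le1\Big\}=\Big(\sum_iA_i^{2/(\alpha+1)}\Big)^{(\alpha+1)/2}=\frac{Q^{\alpha+1}}{T^\alpha}. \tag{15}$$

*Necessity.* An admissible timeout for $v$ has $s/p_i\le v/y_i$. Therefore $c_i(v)\ge A_iv^{1-\alpha}/C_0$. The second condition in (1) also forces $v^{\alpha-2}\ge y_i^\alpha/C_0$. So $\mathcal B(T)<\infty$ implies $\sum_iy_i^r=O(1)$, that is, $T=\Omega(T^\circ)$. Theorem 1(a) and (15) now give both conditions.

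*Sufficiency.* Let $T\ge C_0T^\circ$, and let $u^*$ attain the minimum in (15). Put
$$u_i=\max\{u_i^*,\ (C_0y_i)^{r/2},\ N^{-1/2}\}.$$
Then $u_i\le1$ and $\sum_iu_i^2\le3$. Let $m_i$ be the largest integer with $2^{-m_i}\ge u_i$. At scale $v$, use the timeout $s=p_i\min\{1,v/y_i\}$, and write $n=vq_i/G_i(s)$.

If $v\ge y_i$, then $n\le C_0vq_i$ and $ns/T\le v$. If $v<y_i$, then $n\le C_0A_iv^{1-\alpha}$ and $ns/T\le(u_i/v)^{\alpha-2}$. So these timeouts form a plan with $\bar n_i=C_0(q_i+A_iu_i^{1-\alpha})$, and
$$\xi_{i,j}\le3v_{i,j}+2(u_i/v_{i,j})^{\alpha-2}.$$
The overhead is bounded by two geometric series, so it is at most a constant depending on $\alpha$. Theorem 3 and (15) complete the proof. ∎

For example, consider the *three-stage system*. All $\kappa_i$ are equal, and download, computation and upload take independent unit exponential times. Here $\alpha=3$ and $Q=\ell\sqrt\kappa$. Table II gives the frontier.

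TABLE II. THE FRONTIER OF THE THREE-STAGE SYSTEM, UP TO CONSTANTS

| Regime | Communication | Optimal time |
|---|---|---|
| Smallest feasible budget | $QN^{1/2}$ | $QN^{-1/6}$ |
| Intermediate budget | $B$ | $Q\,(Q/B)^{1/3}$ |
| Shortest feasible time | $QN$ | $QN^{-1/3}$ |

### C. Effect of a Single Timeout

FedSA restarts workers at one staleness threshold. Its wall-clock analogue cancels a job exactly when its age reaches a fixed $s\in(0,\infty]$, common to all jobs. The next result shows that no update rule makes this policy optimal.

*Corollary 3:* In the three-stage system, every mechanism with a single timeout needs time $\Omega(QN^{-5/18})$, whatever its finite budget. This exceeds the optimal time by a factor $\Omega(N^{1/18})$.

*Proof:* Use the notation of Section V. Put $q=Q/\sqrt N$, $y=T/q$ and $\bar s=\min\{s,1\}$. By Corollary 2, $T=\Omega(1)$. A job occupies its worker for time at least $\min\{p,\bar s\}$ unless training stops first, and this quantity has mean $\Omega(\bar s)$. Wald's identity therefore gives $\mathbb EJ_i=O(T/\bar s)$. Also,
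$$\mathbb EK_i\le G_i(\min\{s,t_i\})\,\mathbb EJ_i .$$

Apply Lemma 4 to one worker with $v_i=1$. It gives $\mathbb EK_i=\Omega(q)$, and hence $y\bar s^2=\Omega(1)$.

Apply it again to the set of all workers with $v_i=N^{-1/2}$. It gives $\sum_i\mathbb EK_i=\Omega(q\sqrt N)$, and hence $y^4=\Omega(N\bar s)$.

Eliminating $\bar s$ yields $y=\Omega(N^{2/9})$, which is the claim. ∎

## VII. Conclusion

We determined the time–communication frontier of strongly convex FL with exact gradients, within a factor $O(\log N)$, for arbitrary known preparation-time distributions. Unequal speeds alone force no trade-off beyond constants. Random speeds can force a polynomial one, and reaching the optimal time can require more than one timeout. We have not removed the logarithmic factor for general distributions. Unknown distributions, stochastic gradients and dependent local steps also remain open.
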